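# The logarithmic price of nonnegativity in Laplacian trace minimization with orthogonality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be an $n\times n$ symmetric positive semidefinite matrix with nonpositive off-diagonal entries, such as a graph Laplacian. The minimum of $\operatorname{tr}(X^\top MX)$ over matrices with $k$ orthonormal columns is the sum of the $k$ smallest eigenvalues of $M$. We prove that the additional constraint $X\ge0$ increases this minimum by a factor of at most $C\log(2k)$, where $C$ is an absolute constant. The proof is a randomized rounding procedure that returns exactly $k$ columns and does not use $M$. It gives an $O(\log 2k)$-approximation for nonnegative Laplacian embedding on every weighted graph. The logarithmic factor is attained, and under the small-set expansion hypothesis it is NP-hard to improve the order of the approximation ratio on this class of matrices. We also prove a columnwise existence theorem. Combined with a recent Cheeger inequality of Li, it gives one feasible matrix that is within $C\log(2k)$ of the eigenvector solution in all unitarily invariant norms of $X^\top MX$ at once.

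## 1. Introduction

This paper studies trace minimization with nonnegative orthogonality constraints,
$$
f_k^+(M):=\min_{X\in\mathbb R^{n\times k}}\ \operatorname{tr}(X^\top MX)\quad\text{s.t.}\quad X^\top X=I_k,\ X\ge0. \tag{1.1}
$$
Here $1\le k\le n$, and $M$ belongs to the class $\mathcal M_n$ of symmetric positive semidefinite matrices with nonpositive off-diagonal entries. This class contains the Laplacians and normalized Laplacians of weighted graphs, and all their principal submatrices. We write $\mathcal S^{n,k}$ for the Stiefel manifold and $\mathcal S^{n,k}_+$ for the feasible set of (1.1). The columns of a feasible matrix have disjoint supports, so (1.1) is a clustering problem.

Jiang, Meng, Wen and Chen [10] developed an exact penalty method for optimization over $\mathcal S_+^{n,k}$, with trace minimization as its first listed application. The limit points of their algorithm are weakly stationary. For (1.1), however, even local optimality says little about the objective value: every partition of the graph of $M$ into $k$ connected parts supports a local minimizer.

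Without the sign constraint, Ky Fan's theorem gives the optimal value $\lambda_1+\dots+\lambda_k$, where $\lambda_1\le\dots\le\lambda_n$ are the eigenvalues of $M$. We ask how much the sign constraint can add to this value, and how close to $f_k^+(M)$ an efficient algorithm can get.

### 1.1. Applications

For a graph Laplacian $M$, problem (1.1) is the *nonnegative Laplacian embedding* of Luo et al. [15].

Once the supports are fixed, the best columns are Perron vectors. Hence (1.1) also asks for a $k$-partition with the least sum of first Dirichlet eigenvalues. This is the *Dirichlet partition problem*, studied on domains in [2, 6] and on graphs in [18].

For a normalized Laplacian, (1.1) lies between the *$k$-way normalized cut* [24, 25] and its eigenvector relaxation. Passing from $\mathcal S^{n,k}$ to $\mathcal S_+^{n,k}$ is then the rounding step of spectral clustering.

### 1.2. Related works

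Error bounds and exact penalties for $\mathcal S_+^{n,k}$ are given in [4, 10, 20]. They control the distance to the feasible set, which yields additive estimates for the objective. Charikar and Hu [3] obtained a constant-factor approximation for orthogonal nonnegative matrix factorization, which has a different objective.

The closest results concern the largest column. Call $x^\top Mx$ the *energy* of $x$, and put
$$
\Lambda_j:=\min_{X\in\mathcal S_+^{n,j}}\ \max_{s\in[j]}\ x_s^\top Mx_s. \tag{1.2}
$$
For normalized Laplacians, Lee, Oveis Gharan and Trevisan [12] proved $\Lambda_k\le Ck^6\lambda_k$, settling a conjecture of Miclo [17]. The loss becomes polylogarithmic if a fixed fraction of the $k$ clusters may be given up [12, 14, 16]. Recently Li [13] proved the sharp inequality for the largest conductance of exactly $k$ disjoint sets; see Theorem 4.6.

A bound on every column in terms of $\lambda_k$ compares the trace with $k\lambda_k$, which can be $k$ times larger than $\lambda_1+\dots+\lambda_k$. Such bounds therefore do not directly give a sublinear approximation ratio for (1.1). Averaged isoperimetric constants were studied in [7].

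### 1.3. Our contribution

Our first result is that, for all $M\in\mathcal M_n$ and $k\le n$,
$$
\sum_{j=1}^k\lambda_j\ \le\ f_k^+(M)\ \le\ C\log(2k)\sum_{j=1}^k\lambda_j. \tag{1.3}
$$
No eigenvalue gap or cluster structure is assumed. We round any $U\in\mathcal S^{n,k}$ to a random $X\in\mathcal S_+^{n,k}$ whose expected trace is at most $C\log(2k)$ times that of $U$, for every $M\in\mathcal M_n$ (Theorem 3.1). A variant loses only a constant factor on planar graphs.

Our second result controls the individual columns. For every $M\in\mathcal M_n$ there is one $X\in\mathcal S_+^{n,k}$ such that, for every $j\le k$,
$$
\#\{s:\ x_s^\top Mx_s>C\Lambda_j\}\le6(k-j). \tag{1.4}
$$
In particular, $f_k^+(M)$ equals $\Lambda_1+\dots+\Lambda_k$ up to an absolute factor. This is a form of Ky Fan's theorem on $\mathcal S_+^{n,k}$. Together with Li's theorem, (1.4) extends (1.3) to all unitarily invariant norms. It also bounds the normalized cut by $C\sqrt{\log(2k)}\sum_{j\le k}\sqrt{\lambda_j}$, where a direct application of [13] has $k\sqrt{\lambda_k}$ in place of the sum. These are existence statements. Neither (1.3) nor (1.4) depends on [13].

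Finally, the factor in (1.3) cannot be smaller than $\frac12\log k$. Under the small-set expansion hypothesis, approximating (1.1) over $\mathcal M_n$ within $(\log k)/600$ is NP-hard under Turing reductions, for every sufficiently large $k$.

The sign condition on $M$ cannot be dropped. The $2\times2$ all-one matrix has $\lambda_1=0$ and $f_1^+=1$.

### 1.4. Organization

Section 2 rewrites the objective as a graph energy. Section 3 presents the rounding procedure. The columnwise bound and its consequences are proved in Section 4. Section 5 contains the lower bounds, and Section 6 concludes.

### 1.5. Notations

We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The $s$-th column of $X$ is $x_s$, and its $i$-th row is $X_{i,:}$. The Euclidean norm is $\|\cdot\|$, and $\circ$ is the entrywise product. Logarithms are natural. The letter $C$ denotes an absolute constant that may change between occurrences.

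## 2. Reformulation of the objective

Let $M\in\mathcal M_n$. By the Perron–Frobenius theorem, each irreducible diagonal block of $M$ has a positive eigenvector for its smallest eigenvalue. Concatenating these vectors gives $h>0$ with $Mh\ge0$.

For any $h>0$ with $Mh\ge0$, define nonnegative weights on the pairs in $\{0,1,\dots,n\}$ by
$$
w_{il}=-M_{il}h_ih_l,\qquad w_{0i}=h_i(Mh)_i\qquad(i\ne l\in[n]).
$$
The weights at a vertex $i\in[n]$ sum to $M_{ii}h_i^2$. Expanding the squares therefore gives, for every matrix $Y$ with $n$ rows,
$$
\operatorname{tr}(Y^\top MY)=\sum_{0\le i<l\le n}w_{il}\left\|\frac{Y_{i,:}}{h_i}-\frac{Y_{l,:}}{h_l}\right\|^2,\qquad \frac{Y_{0,:}}{h_0}:=0. \tag{2.1}
$$
In particular, applying a positively homogeneous $L$-Lipschitz map to each row multiplies the trace by at most $L^2$.

For $A\subseteq[n]$, let $A^c$ be its complement in $\{0,\dots,n\}$. Let $w(A,B)$ be the total weight between disjoint sets $A$ and $B$. Put
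$$
\mu(A)=\sum_{i\in A}h_i^2,\qquad \partial A=w(A,A^c),\qquad \phi(A)=\frac{\partial A}{\mu(A)}.
$$
We call $\phi(A)$ the *conductance* of $A$, and use it only for nonempty sets. If $h_A$ agrees with $h$ on $A$ and vanishes elsewhere, then $h_A^\top Mh_A=\partial A$. The next lemma is the standard Cheeger sweep.

**Lemma 2.1.** *Suppose that $M_{ii}\le1$ for all $i$. The support of every unit vector $x\ge0$ contains a set $A$ with $\phi(A)\le\sqrt{2x^\top Mx}$.*

*Proof.* Let $f_i=x_i/h_i$, $f_0=0$ and $A_t=\{i:f_i^2>t\}$. Then $\int_0^\infty\mu(A_t)\,dt=1$. By the Cauchy–Schwarz inequality,
$$
\int_0^\infty\partial A_t\,dt=\sum_{i<l}w_{il}|f_i^2-f_l^2|\le(x^\top Mx)^{1/2}\Big(2\sum_iM_{ii}x_i^2\Big)^{1/2}.
$$
Some nonempty $A_t$ therefore satisfies the claim. ∎

The rounding in [10] keeps the largest entry of each row. That map is discontinuous, so (2.1) gives no control of its effect. We use instead
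$$
\mathcal T(z)_s=\Big(z_s-\max_{s'\ne s}z_{s'}\Big)_+,\qquad z\ge0,
$$
where an empty maximum is zero. Similar maps are common in segregation problems [6]. The map $\mathcal T$ is positively homogeneous. Its values have at most one nonzero entry, and it fixes every nonnegative vector of that form.

**Lemma 2.2.** *For all $z,z'\ge0$, we have $\|\mathcal T(z)-\mathcal T(z')\|_1\le2\|z-z'\|_\infty$.*

*Proof.* The claim is clear if both values are supported on one common coordinate. Otherwise they are positive at coordinates $s\ne s'$, respectively. Their $\ell_1$ distance is then at most $(z_s-z_{s'})+(z'_{s'}-z'_s)$. ∎

## 3. A rounding procedure

Operation counts refer to real arithmetic, with unit cost for sampling a scalar uniform, Poisson or (truncated) Gaussian variable.

**Theorem 3.1.** *There is a randomized procedure that maps any $U\in\mathcal S^{n,k}$ to a matrix $X\in\mathcal S_+^{n,k}$ in $O(n^2k)$ expected operations, such that*
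$$
\mathbb E\operatorname{tr}(X^\top MX)\le C\log(2k)\operatorname{tr}(U^\top MU)\qquad\text{for all }M\in\mathcal M_n.
$$

Taking the first $k$ eigenvectors as the columns of $U$ gives (1.3) and the approximation algorithm. For $k=1$ we take $X=|U|$ and use (2.1), so assume $k\ge2$.

As in [12], we work with the directions of the rows of $U$. Each concentrated cluster of directions supplies one column. The new step is to recover all missing columns. If $d$ columns are missing, then at least $d$ units of mass are orthogonal to the cluster means. Either enough of this mass lies inside the clusters to split $d$ of them, or enough lies outside to form $d$ new columns.

### 3.1. Reduction to row directions

Fix $\delta=10^{-3}$ and $\gamma=1/2000$. Let $I$ index the nonzero rows of $U$. For $i\in I$, define the mass $m_i=\|U_{i,:}\|^2$ and the direction $\theta_i=U_{i,:}^\top/\sqrt{m_i}$. Then $\sum_im_i\theta_i\theta_i^\top=I_k$.

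For a unit vector $c$, let $B(c,R)=\{i\in I:\|\theta_i-c\|\le R\}$. If $R\le1/2$, then $\langle\theta_i,c\rangle\ge7/8$ on this ball. Since $\sum_im_i\langle\theta_i,c\rangle^2=1$, we get
$$
m(B(c,R))\le2\qquad(R\le1/2). \tag{3.1}
$$

A random vector-valued map $\psi$ on $I$ has *stretch* $L$ if
$$
\mathbb E\|\psi(i)\|^2\le L,\qquad \mathbb E\|\psi(i)-\psi(l)\|^2\le L\|\theta_i-\theta_l\|^2\qquad(i,l\in I).
$$
Stretches add under concatenation. Conditioning on an event of probability $p$ multiplies the stretch by at most $1/p$. By Lemma 2.2, applying $\mathcal T$ and then deleting coordinates or summing disjoint groups of coordinates multiplies it by at most $4$. This remains true when the groups depend on the random outcome.

Call $\psi:I\to\mathbb R^k_+$ *admissible* if, in every outcome, each $\psi(i)$ has at most one nonzero entry and $\sum_im_i\psi_s(i)^2\ge\gamma/2$ for all $s\in[k]$.

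**Lemma 3.2.** *Let $\psi$ be admissible with stretch $L$. Let $Y$ have rows $\sqrt{m_i}\,\psi(i)^\top$ for $i\in I$ and zero rows elsewhere. Normalizing the columns of $Y$ gives $X\in\mathcal S_+^{n,k}$ with*
$$
\mathbb E\operatorname{tr}(X^\top MX)\le(4L/\gamma)\operatorname{tr}(U^\top MU)\qquad\text{for all }M\in\mathcal M_n.
$$

*Proof.* For $a\ge b\ge0$,
$$
\mathbb E\|a\psi(i)-b\psi(l)\|^2\le2L\big((a-b)^2+ab\|\theta_i-\theta_l\|^2\big)=2L\|a\theta_i-b\theta_l\|^2.
$$
Apply this to each term of (2.1), with $b=0$ for zero rows and for the vertex $0$. We obtain $\mathbb E\operatorname{tr}(Y^\top MY)\le2L\operatorname{tr}(U^\top MU)$. Normalization multiplies the energy of each column by at most $2/\gamma$. ∎

### 3.2. Clusters and residual mass

Call $\theta_i$ *heavy* if $m(B(\theta_i,\delta))\ge\gamma$. Choose a maximal set $c_1,\dots,c_r$ of heavy directions with pairwise distances greater than $10\delta$; possibly $r=0$. For $R\in\{\delta,4\delta\}$, put
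$$
\chi_{s,R}(i)=\min\big\{1,\ (R+\delta-\|\theta_i-c_s\|)_+/\delta\big\}.
$$
This function equals one on $B(c_s,R)$. For fixed $R$ the supports are disjoint, and $(\chi_{s,R})_{s\in[r]}$ has stretch $2/\delta^2$. If $r\ge k$, then $(\chi_{s,\delta})_{s\in[k]}$ is already admissible.

Suppose now that $d:=k-r\ge1$. Let $B_s=B(c_s,4\delta)$, and let $\bar c_s$ be the $m$-weighted mean of the directions in $B_s$. Define the variances and the residual masses by
$$
v_s=\sum_{i\in B_s}m_i\|\theta_i-\bar c_s\|^2,\qquad v=\sum_{s=1}^rv_s,\qquad \nu_i=m_i\operatorname{dist}\big(\theta_i,\operatorname{span}\{\bar c_1,\dots,\bar c_r\}\big)^2.
$$
Note that $\nu_i\le m_i$.

**Lemma 3.3.** *We have $d\le\nu(I)\le k$ and $\nu(B_s)\le v_s\le1/2$. Moreover, $\nu(B(\theta_i,\delta))\le\gamma$ for every $i\in I$.*

*Proof.* The number $\nu(I)$ is the trace of the projector onto the orthogonal complement of the span. This gives the first claim. The second follows from $v_s\le16\delta^2m(B_s)$ and (3.1).

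The last claim is immediate if $\theta_i$ is not heavy. If it is heavy, it lies within $10\delta$ of some $c_s$. All directions in $B(\theta_i,\delta)$ then lie within $15\delta$ of $\bar c_s$. By (3.1), their residual mass is at most $450\delta^2\le\gamma$. ∎

### 3.3. Splitting clusters

**Lemma 3.4.** *If $v\ge d/2$, there is an admissible map with stretch $C$.*

*Proof.* The numbers $\pi_s=dv_s/v$ sum to $d$ and satisfy $\pi_s\le2v_s\le1$. Select exactly $d$ indices with these marginal probabilities. To do so, divide $[0,d)$ into consecutive half-open intervals of lengths $\pi_s$, and select those that meet a uniformly shifted copy of $\mathbb Z$.

For a selected $s$, draw a standard Gaussian vector $g\in\mathbb R^k$ conditioned on
$$
\sum_{i\in B_s}m_i\langle g,\theta_i-\bar c_s\rangle^2\ge v_s/2.
$$
Before conditioning, the left side has mean $v_s$ and second moment at most $3v_s^2$. By the Paley–Zygmund inequality, the event has probability at least $1/12$.

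Let $b$ be an $m$-weighted median of $\langle g,\theta_i\rangle$ on $B_s$. One of the two functions $\ell(i)=\pm(\langle g,\theta_i\rangle-b)$ satisfies $\sum_{i\in B_s}m_i\ell(i)_+^2\ge v_s/4$. For that function, put $a_s=6\ell_+/\sqrt{v_s}$.

Let $z$ consist of the $r$ functions $\chi_{s,4\delta}$ and the $d$ functions $\chi_{s,4\delta}\,a_s$ with $s$ selected. Set $\psi=\mathcal T(z)$.

*Admissibility.* The coordinate of an unselected $s$ equals one on $B_s$. For a selected $s$, the two coordinates equal $(1-a_s)_+$ and $(a_s-1)_+$ on $B_s$. The first equals one on a set of mass at least $m(B_s)/2\ge\gamma/2$. The second has norm at least $3-\sqrt2>1$ in $L^2(B_s,m)$, by (3.1).

*Stretch.* Fix $i\in I$. The indices $l\in B_s$ with $|\langle g,\theta_i-\theta_l\rangle|\ge|\ell(i)|$ carry at least half of the mass of $B_s$. Hence
$$
\ell(i)^2\le\frac2{m(B_s)}\sum_{l\in B_s}m_l\langle g,\theta_i-\theta_l\rangle^2.
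$$
Also $|\ell(i)-\ell(l)|=|\langle g,\theta_i-\theta_l\rangle|$ for all $l\in I$. Given that $s$ is selected, $a_s$ therefore has stretch $C/v_s$. So does $\chi_{s,4\delta}\,a_s$, because $\chi_{s,4\delta}$ is bounded and Lipschitz.

For a given pair $i,l$, at most two indices $s$ contribute. Each is selected with probability at most $2v_s$. Thus $z$, and hence $\psi$, has stretch $C$. ∎

### 3.4. Forming new columns

We use Gaussian caps with a buffer, following [5, 14, 16], and group small pieces as in [12]. Let $Q(t)$ be the probability that a standard Gaussian variable exceeds $t$. Put
$$
\xi(a)=\min\{1,(1+t(a-t))_+\},
$$
so that $\xi(a)=0$ for $a\le t-1/t$ and $\xi(a)=1$ for $a\ge t$.

**Lemma 3.5.** *Let $t\ge1$, let $\theta,\theta'\in\mathbb R^k$ be unit vectors, and let $g$ be a standard Gaussian vector. Then:*

1. $Q(t-1/t)\le7Q(t)$;
2. $\mathbb P\big(\langle g,\theta\rangle\ge t,\ \langle g,\theta'\rangle\ge t\big)\le Q(t)\exp(-t^2\|\theta-\theta'\|^2/8)$;
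3. $\mathbb E\,|\xi(\langle g,\theta\rangle)-\xi(\langle g,\theta'\rangle)|^2\le21t^2Q(t)\|\theta-\theta'\|^2$.

*Proof.* By Mills' inequality, the Gaussian density at $t$ is at most $2tQ(t)$. On $[t-1/t,t]$ it is at most $e$ times its value at $t$. This proves the first claim.

The event in the second claim implies $\langle g,\theta+\theta'\rangle\ge2t$, so it is empty if $\theta'=-\theta$. Otherwise its probability is at most $Q(\beta t)$, where
$$
\beta^2=4/\|\theta+\theta'\|^2\ge1+\|\theta-\theta'\|^2/4.
$$
The claim follows because $Q(a)e^{a^2/2}$ is decreasing.

For the third claim, join $\theta$ to $\theta'$ by a unit-speed arc $\theta(u)$ of length at most $\frac\pi2\|\theta-\theta'\|$. The variables $\langle g,\theta(u)\rangle$ and $\langle g,\dot\theta(u)\rangle$ are independent standard Gaussians. Hence the derivative of $\xi(\langle g,\theta(u)\rangle)$ has second moment at most $7t^2Q(t)$. Integrate along the arc using Minkowski's inequality. ∎

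**Lemma 3.6.** *If $v<d/2$, there is an admissible map with stretch $C\log(2k)$.*

*Proof.* By Lemma 3.3, the set $F=I\setminus\bigcup_sB_s$ has $\nu(F)\ge d/2$. Put
$$
t^2=8\delta^{-2}\log(k/\gamma),\qquad p=Q(t).
$$
Let $\mathcal G$ be a Poisson process on $\mathbb R^k$ whose intensity is $1/(7p)$ times the standard Gaussian measure. Let $z$ have the coordinates
$$
z_s=2\chi_{s,\delta}\quad(s\in[r]),\qquad z_g(i)=\xi(\langle g,\theta_i\rangle)\quad(g\in\mathcal G).
$$
For each $i$, the number of $g\in\mathcal G$ with $z_g(i)>0$ is Poisson with mean at most one. By Lemma 3.5, $z$ has stretch $Ct^2$.

Call a vector $g$ *light* if $\nu(\{l:\langle g,\theta_l\rangle\ge t\})\le4\gamma$. Condition a standard Gaussian $g$ on $\langle g,\theta_i\rangle\ge t$. By Lemmas 3.3 and 3.5, the expected residual mass of this set is at most
$$
\nu(B(\theta_i,\delta))+ke^{-\delta^2t^2/8}\le2\gamma.
$$
So $g$ is light with conditional probability at least $1/2$.

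For light $g\in\mathcal G$, define
$$
P_g=\{i\in F:\ z_g(i)=1\text{ and }z_{g'}(i)=0\text{ for all }g'\in\mathcal G\setminus\{g\}\}.
$$
These sets are disjoint. They satisfy $\nu(P_g)\le4\gamma$, and $\mathcal T(z)_g=1$ on $P_g$. By the Mecke formula for Poisson processes, each $i\in F$ belongs to one of them with probability at least
$$
\frac1{7p}\cdot\frac p2\cdot e^{-1}\ge\frac1{40}.
$$
Since $\sum_g\nu(P_g)\le\nu(F)$, the event
$$
\sum_g\nu(P_g)\ge\nu(F)/80 \tag{3.2}
$$
has probability at least $1/80$. Condition on it.

The sets $P_g$ now have total residual mass at least $d/160\ge8\gamma d$. Greedy grouping gives $d$ disjoint groups, each of residual mass in $[4\gamma,8\gamma)$. Let $\psi$ consist of the $r$ coordinates $\mathcal T(z)_s$ and the $d$ sums of $\mathcal T(z)_g$ over these groups.

On $B(c_s,\delta)$ we have $\mathcal T(z)_s\ge1$. Since also $\nu\le m$, the map $\psi$ is admissible. Its stretch is at most $320$ times that of the unconditioned map $z$. ∎

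### 3.5. Proof of Theorem 3.1

> **Procedure 1.** Rounding $U\in\mathcal S^{n,k}$ to $X\in\mathcal S_+^{n,k}$.
>
> **S1.** Compute the masses and directions, and choose $c_1,\dots,c_r$ greedily.
>
> **S2.** If $r\ge k$, set $\psi=(\chi_{s,\delta})_{s\in[k]}$ and go to S4.
>
> **S3.** If $v\ge(k-r)/2$, sample $\psi$ as in Lemma 3.4. Otherwise sample it as in Lemma 3.6.
>
> **S4.** Form the rows $\sqrt{m_i}\,\psi(i)^\top$ and normalize the columns.

The trace bound follows from Lemmas 3.2, 3.4 and 3.6.

The deterministic steps take $O(n^2k)$ operations. Each conditioning is implemented by a constant expected number of repetitions. In Lemma 3.6 we need only the points of $\mathcal G$ in the half-spaces $H_i=\{g:\langle g,\theta_i\rangle>t-1/t\}$. Generate the process independently on each $H_i$, and delete the points that lie in an earlier half-space. This generates at most $n$ vectors in expectation, each at cost $O(nk)$. ∎

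The logarithm enters only through Lemma 3.6. As in [12], it can be removed when the graph has good random partitions.

**Corollary 3.7.** *If $M\in\mathcal M_n$ and its graph has no $K_q$ minor, then $f_k^+(M)\le Cq^4\sum_{j\le k}\lambda_j$. A feasible matrix satisfying this bound in expectation can be computed in randomized polynomial time.*

*Proof.* Restrict the graph to $I$ and give the edge $\{i,l\}$ length $\|\theta_i-\theta_l\|$. Let $D$ be the shortest-path distance, so that $D(i,l)\ge\|\theta_i-\theta_l\|$.

By [8, 11] (see [12, Theorem 2.5]), one can sample a partition into sets of $D$-diameter at most $\delta$ with the following property. Each ball of radius $R=\delta/(Cq^2)$ lies in one part with probability at least $1/2$.

In Lemma 3.6, replace the coordinates $z_g$ by $z_P(i)=\min\{1,D(i,I\setminus P)/R\}$, where $P$ ranges over the parts. Replace the sets $P_g$ by $\{i\in F:z_P(i)=1\}$. These sets have residual mass at most $\gamma$, and (3.2) again holds with probability at least $1/80$. The stretch inequalities hold with constant $Cq^4$ along edges, which is all that Lemma 3.2 uses. ∎

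## 4. Columnwise bounds

Recall the values $\Lambda_1\le\dots\le\Lambda_k$ from (1.2).

**Theorem 4.1.** *For every $M\in\mathcal M_n$ and $k\le n$, there is $X\in\mathcal S_+^{n,k}$ such that, for each $j\in[k]$, at most $6(k-j)$ columns of $X$ have energy greater than $C\Lambda_j$.*

The minimizers for different $\Lambda_j$ may overlap arbitrarily. We use a quadratic penalty to replace their columns by sets, combine the sets, and then return to columns.

### 4.1. A columnwise error bound

For $\sigma>0$, let $K_\sigma=\sigma(M+\sigma I_n)^{-1}$ and $N_\sigma=I_n-K_\sigma$. The matrix $M+\sigma I_n$ is a nonsingular M-matrix, so $K_\sigma\ge0$ entrywise. Thus $N_\sigma\in\mathcal M_n$, $N_\sigma h\ge0$, $N_\sigma\preceq I_n$ and $N_\sigma\preceq M/\sigma$. Moreover,
$$
z^\top N_\sigma z=\min_y\ \big\{\sigma^{-1}y^\top My+\|y-z\|^2\big\}, \tag{4.1}
$$
and the minimum is attained at $y=K_\sigma z$.

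The next lemma is a multiplicative counterpart of the exactness after rounding in [10]. A fixed accuracy in each column suffices, whatever $n$, $k$ and $\|M\|$ are.

**Lemma 4.2.** *Let $Z\in\mathcal S_+^{n,k}$ satisfy $z_s^\top N_\sigma z_s\le1/32$ for all $s$. Then there is $X\in\mathcal S_+^{n,k}$ with*
$$
x_s^\top Mx_s\le32\sigma\,z_s^\top N_\sigma z_s\qquad(s\in[k]).
$$

*Proof.* Choose $\varepsilon_s\in(0,1/32]$ with $z_s^\top N_\sigma z_s\le\varepsilon_s$, and put $Y=K_\sigma Z\ge0$. Consider the compact convex set
$$
\Omega=\Big\{p\in\mathbb R^k:\ p_s\ge1\text{ for all }s,\ \sum_sp_s\le2k\Big\}.
$$
For $p\in\Omega$, put $b_s=\sqrt{p_s/\varepsilon_s}$. Obtain $G$ by applying $\mathcal T$ to each row of $Y\operatorname{Diag}(b)$, and define
$$
\ell_s(p)=\sigma^{-1}g_s^\top Mg_s+\|g_s-b_sz_s\|^2.
$$
The map $\mathcal T$ is $2$-Lipschitz and fixes the rows of $Z\operatorname{Diag}(b)$. By (2.1) and (4.1),
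$$
\sum_s\ell_s(p)\le4\sum_sb_s^2\big(\sigma^{-1}y_s^\top My_s+\|y_s-z_s\|^2\big)\le4\sum_sp_s\le8k.
$$
Hence the continuous map $p\mapsto(1+\ell_s(p)/8)_{s\in[k]}$ sends $\Omega$ into itself. By Brouwer's theorem it has a fixed point.

At the fixed point, $\ell_s\le8p_s=8b_s^2\varepsilon_s$ for every $s$. It follows that $\|g_s\|\ge b_s/2$ and $g_s^\top Mg_s\le8\sigma b_s^2\varepsilon_s$. Normalizing the columns of $G$ gives a feasible matrix with energies at most $32\sigma\varepsilon_s$. Finally, let $\varepsilon_s$ tend to $z_s^\top N_\sigma z_s$ and use the compactness of $\mathcal S_+^{n,k}$. ∎

### 4.2. Combining families of disjoint sets

In this subsection $w$ and $\mu$ are any weights as in Section 2. Let $\rho_j$ be the least possible value of the largest conductance among $j$ disjoint nonempty subsets of $[n]$.

For $\alpha>0$, call a nonempty set $A$ an *$\alpha$-core* if
$$
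w(B,A\setminus B)\ge w(B,A^c)+\alpha\mu(B)\quad\text{for all }B\subseteq A\text{ with }\mu(B)\le\mu(A)/2. \tag{4.2}
$$
The inequality is equivalent to $\partial(A\setminus B)\ge\partial A+\alpha\mu(B)$. Extracting such sets is a form of the trimming used in expander decompositions [19, 23].

**Lemma 4.3.** *If $\phi(S)\le\alpha/2$, then $S$ contains either an $\alpha$-core of conductance at most $4\phi(S)$, or two disjoint sets of conductance at most $6\alpha$.*

*Proof.* Let $A$ minimize $\partial A+\alpha\mu(A)$ over the subsets of $S$ with $\mu(A)\ge\mu(S)/4$. Put $R=S\setminus A$. Comparison with $S$ gives $\partial A\le\partial S+\alpha\mu(R)$.

Case I: $\alpha\mu(R)\le\partial S$. Then $\mu(A)\ge\mu(S)/2$ and $\partial A\le2\partial S$. Every set $A\setminus B$ with $\mu(B)\le\mu(A)/2$ is a competitor in the minimization, so $A$ is an $\alpha$-core.

Case II: $\alpha\mu(R)>\partial S$. Then $R$ is nonempty, and
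$$
\partial A\le2\alpha\mu(R)\le6\alpha\mu(A),\qquad \partial R\le\partial S+\partial A\le3\alpha\mu(R).
$$
So $A$ and $R$ are the two required sets. ∎

**Lemma 4.4.** *Let $\mathcal A$ be a family of at most $j$ disjoint $\alpha$-cores, and suppose that $\rho_j\le\alpha/2$. Then $\mathcal A$ can be extended to $j$ disjoint sets by adding sets of conductance at most $2\rho_j$.*

*Proof.* Take $j$ disjoint sets attaining $\rho_j$. Discard every set that contains more than half of the measure of some core. At most $|\mathcal A|$ sets are discarded.

For a remaining set $B$, let $B'=B\setminus\bigcup_{A\in\mathcal A}A$. The edges between $B\cap A$ and $A\setminus B$ leave $B$ and do not touch $B'$. Every edge that leaves $B'$ but not $B$ joins some $B\cap A$ to $A^c$. By (4.2),
$$
0\le\partial B'\le\partial B-\sum_{A\in\mathcal A}\big(w(B\cap A,A\setminus B)-w(B\cap A,A^c)\big)\le\partial B-\alpha\mu(B\setminus B').
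$$
Thus $\partial B'\le\partial B$ and $\mu(B')\ge\mu(B)/2$. Add $j-|\mathcal A|$ of the sets $B'$. ∎

**Proposition 4.5.** *There are $k$ disjoint nonempty sets, all of conductance at most $12\rho_k$, such that for each $j\in[k]$ at most $3(k-j)$ of them have conductance greater than $336\rho_j$.*

*Proof.* We may assume that $\rho:=\rho_k>0$. Put $\alpha=\rho/7$. Let $j^*<k$ be the number of indices $j$ with $\rho_j\le\rho/28$.

*Step 1.* For $j=0,\dots,j^*$, we construct a family $\mathcal F_j$ of $j$ disjoint sets and a subfamily $\mathcal A_j$ of $\alpha$-cores. Both are empty for $j=0$. For $j\ge1$ they will satisfy
$$
\mathcal A_{j-1}\subseteq\mathcal A_j,\qquad |\mathcal A_j|\ge2j-k,\qquad \phi(S)\le8\rho_j\quad(S\in\mathcal F_j). \tag{4.3}
$$
Extend $\mathcal A_{j-1}$ to $j$ sets by Lemma 4.4. The new sets have conductance at most $2\rho_j\le\alpha/2$, so Lemma 4.3 applies to each. Whenever it gives a core, replace the set by that core. Call the resulting family $\mathcal F_j$, and let $\mathcal A_j$ consist of the old and new cores.

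Each member of $\mathcal F_j\setminus\mathcal A_j$ contains two disjoint sets of conductance at most $6\alpha$. There are fewer than $k-j$ such members. Otherwise, splitting them would give $k$ disjoint sets of conductance at most $\max\{8\rho_j,6\alpha\}<\rho$. This proves (4.3).

*Step 2.* Apply Lemma 4.3, now with parameter $2\rho$, to each member of $\mathcal F_{j^*}$. If at least $k-j^*$ members give two sets, split exactly $k-j^*$ of them and keep the others. If fewer do, discard those members and replace the others by their $2\rho$-cores. Then extend these cores to $k$ sets by Lemma 4.4.

In both cases we obtain $k$ disjoint sets of conductance at most $12\rho$. At most $k-j^*$ members of $\mathcal F_{j^*}$ are split or discarded. The conductance of every other member grows by a factor of at most $4$.

For $j\le j^*$, the number of final sets with conductance at most $32\rho_j$ is therefore at least
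$$
(2j-k)-(k-j^*)\ge k-3(k-j).
$$
For $j>j^*$ we have $12\rho\le336\rho_j$, so there are no exceptions. ∎

### 4.3. Proof of Theorem 4.1

We may assume that $\Lambda:=\Lambda_k>0$. Put $\sigma=2\cdot384^2\Lambda$. Define $\partial$, $\phi$ and $\rho_j$ from the matrix $N_\sigma$ and the vector $h$. Since $N_\sigma\preceq M/\sigma$, Lemma 2.1 gives
$$
\rho_k\le\sqrt{2\Lambda/\sigma}=1/384.
$$
We claim that
$$
\rho_{2j-k}\le12\Lambda_j/\Lambda\qquad(k/2<j\le k). \tag{4.4}
$$
This is immediate if $\Lambda_j>\Lambda/8$. Otherwise take a matrix attaining $\Lambda_j$, and write one of its columns as $x=h\circ f$. For $a\ge0$, consider
$$
x'=h\circ(f-a)_+,\qquad x''=h\circ\big(\min\{f,a-f\}\big)_+.
$$
These vectors have disjoint supports inside the support of $x$. By (2.1), each has energy at most $\Lambda_j$. As $a$ increases from $0$, $\|x'\|$ moves continuously from $1$ to $0$, and $\|x''\|$ from $0$ to $1$. Choose $a>0$ with $\|x'\|^2=\|x''\|^2=:\beta$.

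If $\beta>\Lambda_j/\Lambda$, the column can be replaced by two unit columns of energy less than $\Lambda$. By the definition of $\Lambda_k$, this happens for fewer than $k-j$ columns.

For each remaining column, put $A=\{i:f_i>a/2\}$. Then
$$
\|x-ah_A\|^2=2\beta\le2\Lambda_j/\Lambda\le1/4,
$$
so $a^2\mu(A)\ge1/4$. Taking $z=ah_A$ and $y=x$ in (4.1) gives
$$
a^2\partial A\le\Lambda_j/\sigma+2\beta\le3\Lambda_j/\Lambda.
$$
Hence $\phi(A)\le12\Lambda_j/\Lambda$. There are at least $2j-k$ such sets and they are disjoint, which proves (4.4).

Let $A_1,\dots,A_k$ be the sets from Proposition 4.5, and put $z_s=h_{A_s}/\|h_{A_s}\|$. Then $z_s^\top N_\sigma z_s=\phi(A_s)\le12\rho_k\le1/32$. Lemma 4.2 gives $X\in\mathcal S_+^{n,k}$ with $x_s^\top Mx_s\le32\sigma\phi(A_s)$.

For $j>k/2$, apply Proposition 4.5 at the index $2j-k$ and use (4.4). All but $6(k-j)$ columns have energy at most
$$
32\sigma\cdot336\cdot12\Lambda_j/\Lambda=C\Lambda_j.
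$$
For $j\le k/2$ there is nothing to prove, since $6(k-j)\ge k$. ∎

### 4.4. Spectral consequences

We use the following result. In its statement, the conductance of a set is the weight of the edges leaving it, divided by the sum of its degrees.

**Theorem 4.6** (Li [13]). *There is an absolute constant $C_0$ with the following property. Let $\lambda$ be the $j$-th smallest eigenvalue of the normalized Laplacian of a finite undirected weighted graph with positive degrees. Then the graph has $j$ disjoint nonempty vertex sets of conductance at most $C_0\sqrt{\lambda\log(j+1)}$.*

Lemma 4.2 transfers this inequality from sets to columns.

**Lemma 4.7.** *For $M\in\mathcal M_n$ and $j\le n$, we have $\Lambda_j\le C\log(2j)\lambda_j$.*

*Proof.* Delete the irreducible blocks of $M$ whose smallest eigenvalue exceeds $\lambda_j$. From each remaining block, subtract its smallest eigenvalue times the identity. This does not increase the $j$-th eigenvalue, and it lowers the energy of a unit vector by at most $\lambda_j$. We may therefore assume that $Mh=0$.

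Fix $\sigma>(128C_0)^2\lambda_j\log(j+1)$, and put $W=\operatorname{Diag}(h)K_\sigma\operatorname{Diag}(h)$. This matrix is nonnegative and positive semidefinite, with row sums $h_i^2$. Write $W(A,B)=\sum_{i\in A,\,l\in B}W_{il}$.

Form a bipartite graph on two copies of $[n]$, with weight $W_{il}$ between the first copy of $i$ and the second copy of $l$. The eigenvalues of its normalized Laplacian are those of $I_n\pm K_\sigma$, so the $j$-th is at most $\lambda_j/\sigma$. Theorem 4.6 gives $j$ disjoint sets of conductance at most $1/128$.

Let $A$ and $B$ be the two sides of one such set, and put $V=\mu(A)+\mu(B)$. Then $V-2W(A,B)\le V/128$. Since $W(A,B)\le\mu(A)$, this implies $\mu(A)\ge V/4$. Since $W\succeq0$,
$$
h_A^\top N_\sigma h_A+h_B^\top N_\sigma h_B=V-W(A,A)-W(B,B)\le V-2W(A,B)\le\mu(A)/32.
$$
The $j$ sets $A$ are disjoint and nonempty. Lemma 4.2, applied to the vectors $h_A/\|h_A\|$, gives $\Lambda_j\le\sigma$. Let $\sigma$ decrease to its lower bound. ∎

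**Corollary 4.8.** *Let $M\in\mathcal M_n$ and $k\le n$.*

1. *We have $\sum_{j\le k}\Lambda_j\le f_k^+(M)\le C\sum_{j\le k}\Lambda_j$.*
2. *There is one $X\in\mathcal S_+^{n,k}$ such that, for every unitarily invariant norm $|||\cdot|||$,*
$$
|||X^\top MX|||\le C\log(2k)\min_{U\in\mathcal S^{n,k}}|||U^\top MU|||.
$$
3. *Suppose that $M$ is the normalized Laplacian of a graph with positive degrees. Let $\operatorname{Ncut}_k$ be the least sum of conductances over partitions into $k$ nonempty sets. Then*
$$
\sum_{j=1}^k\lambda_j\le\operatorname{Ncut}_k\le C\sqrt{\log(2k)}\,\sum_{j=1}^k\sqrt{\lambda_j}.
$$

*Proof.* Take $X$ from Theorem 4.1 and order its energies as $e_1\ge\dots\ge e_k$. Then
$$
e_s\le C\Lambda_{k+1-\lceil s/6\rceil}\qquad(s\in[k]). \tag{4.5}
$$
Each index on the right occurs at most six times, which gives the upper bound in the first claim. The lower bound holds because the $j$-th smallest energy of any feasible matrix is at least $\Lambda_j$.

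For the second claim, (4.5) and Lemma 4.7 give
$$
e_1+\dots+e_q\le C\log(2k)(\lambda_k+\dots+\lambda_{k+1-q})\qquad(q\in[k]).
$$
Write $X^\top MX=D-H$, where $D$ is its diagonal and $H\ge0$ entrywise. For every vector $y$,
$$
-y^\top Hy\le|y|^\top H|y|\le y^\top Dy.
$$
Thus $0\preceq X^\top MX\preceq2D$. Ky Fan's dominance theorem now bounds $|||X^\top MX|||$ by $C\log(2k)\,|||\operatorname{Diag}(\lambda_1,\dots,\lambda_k)|||$. By interlacing, the last norm is the minimum over $\mathcal S^{n,k}$.

For the third claim, let $h_i$ be the square root of the degree of $i$. The lower bound is Ky Fan's theorem applied to the vectors $h_A/\|h_A\|$. For the upper bound, Lemma 2.1 gives disjoint sets with conductances at most $\sqrt{2e_s}$. Add all uncovered vertices to the set of largest measure. Its new boundary is at most the sum of the other boundaries, so its new conductance is at most the sum of the other conductances. Hence $\operatorname{Ncut}_k\le2\sum_s\sqrt{2e_s}$. Apply (4.5) and Lemma 4.7. ∎

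## 5. Lower bounds

**Example 5.1.** Let $k\ge2$, and let $M$ be the Laplacian of the hypercube $\{-1,1\}^{k-1}$. Then $\lambda_1=0$ and $\lambda_2=\dots=\lambda_k=2$.

Gross's logarithmic Sobolev inequality [9] states that $\sum_ix_i^2\log(nx_i^2)\le x^\top Mx$ for every unit vector $x$. If $x$ is supported on a fraction $p$ of the vertices, the left side is at least $\log(1/p)$. The support fractions of the columns of a feasible matrix sum to at most one. By convexity,
$$
f_k^+(M)\ge k\log k\ge\tfrac12(\log k)\sum_{j=1}^k\lambda_j.
$$
Also $|||X^\top MX|||\ge k^{-1}\operatorname{tr}(X^\top MX)\,|||I_k|||$. So the logarithm in Corollary 4.8(2) is necessary for each unitarily invariant norm.

We next consider arbitrary algorithms. The small-set expansion hypothesis [21] asserts that for every $\eta>0$ there is $\kappa>0$ for which the following is NP-hard. Given a regular graph, distinguish the case where some set of relative size $\kappa$ has conductance at most $\eta$ from the case where all such sets have conductance at least $1-\eta$.

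We use a consequence due to Raghavendra, Steurer and Tulsiani [22], in the form stated in [1]. For $p=Q(t)$, let $\Gamma_\varrho(p)$ be the probability that two standard Gaussians of correlation $\varrho$ both exceed $t$. Under the hypothesis, for every $k$ and all $\varepsilon,\eta>0$, it is NP-hard to distinguish the following cases for a regular graph on $n$ vertices.

- **Yes:** the vertices can be partitioned into $k$ equal sets of conductance at most $2\varepsilon$.
- **No:** every set of size $pn$ has conductance at least $1-(\Gamma_{1-\varepsilon/2}(p)+\eta)/p$.

**Theorem 5.2.** *Assume the small-set expansion hypothesis. For every sufficiently large fixed $k$, the following problem is NP-hard under Turing reductions: given $M\in\mathcal M_n$, find $X\in\mathcal S_+^{n,k}$ with $\operatorname{tr}(X^\top MX)\le\frac{\log k}{600}f_k^+(M)$.*

*Proof.* Put $a=(\log k)/600$, $\varepsilon=8/\log k$ and $\eta=\varepsilon/(10k)$. Call a set a *witness* if its size is in $[\varepsilon n/k,\,3n/k]$ and its conductance is less than $1/2$.

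In the No case there is no witness. Indeed, for large $k$, $p=Q(t)\le3/k$ implies $t^2\ge\log k$. Lemma 3.5(2), with $\|\theta-\theta'\|^2=\varepsilon$, gives $\Gamma_{1-\varepsilon/2}(p)\le p/e$. Every set of the stated size therefore has conductance at least $1-1/e-1/10>1/2$.

In the Yes case, an $a$-approximation algorithm finds a witness as follows. Start with $R=\emptyset$. While $|R|<\varepsilon n/k$, let $M$ be the principal submatrix of the normalized Laplacian on the complement of $R$. With $h$ the all-one vector, $\phi$ is the conductance in the original graph.

Deleting $R$ from each of the $k$ promised sets leaves conductance at most $3\varepsilon/(1-\varepsilon)\le4\varepsilon$. So the algorithm returns a matrix of trace at most $4a\varepsilon k$. Fewer than half of its columns have energy above $8a\varepsilon$, and fewer than half have support larger than $2n/k$. Apply Lemma 2.1 to a column with neither property. This gives a nonempty set, disjoint from $R$, of size at most $2n/k$ and conductance at most $\sqrt{16a\varepsilon}<1/2$. Add this set to $R$.

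A disjoint union of sets of conductance less than $1/2$ has the same property. After at most $n$ rounds, $R$ is therefore a witness. Witnesses can be verified in polynomial time, so the two cases are distinguished. ∎

## 6. Concluding remarks

For positive semidefinite matrices with nonpositive off-diagonal entries, the worst-case cost of adding nonnegativity to orthogonal trace minimization is a factor of order $\log k$. Procedure 1 attains this order from the eigenvectors alone. Under the small-set expansion hypothesis, the same order is the threshold of approximability.

The constants here are large, and we have not tested the procedure numerically. We also do not give an efficient algorithm for Theorem 4.1, whose proof uses optimal families of sets and Brouwer's theorem.

The best coefficient of $k-j$ in that theorem lies between $2$ and $6$. For the lower bound, take $k/2\le j<k$ and the Laplacian of $k-j$ disjoint edges and $2j-k$ isolated vertices. Then $n=k$ and $\Lambda_j=0$, while every feasible matrix has $2(k-j)$ columns of energy one.

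## References

[1] P. Austrin, T. Pitassi and Y. Wu, Inapproximability of treewidth, one-shot pebbling, and related layout problems, APPROX, 2012.

[2] L. A. Caffarelli and F.-H. Lin, An optimal partition problem for eigenvalues, J. Sci. Comput., 31 (2007).

[3] M. Charikar and L. Hu, Approximation algorithms for orthogonal non-negative matrix factorization, AISTATS, 2021.

[4] X. Chen, Y. He and Z. Zhang, Tight error bounds for the sign-constrained Stiefel manifold, SIAM J. Optim., 35 (2025).

[5] E. Chlamtac, K. Makarychev and Y. Makarychev, How to play unique games using embeddings, FOCS, 2006.

[6] M. Conti, S. Terracini and G. Verzini, An optimal partition problem related to nonlinear eigenvalues, J. Funct. Anal., 198 (2003).

[7] A. Daneshgar, H. Hajiabolhassan and R. Javadi, On the isoperimetric spectrum of graphs and its approximations, J. Combin. Theory Ser. B, 100 (2010).

[8] J. Fakcharoenphol and K. Talwar, An improved decomposition theorem for graphs excluding a fixed minor, APPROX, 2003.

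[9] L. Gross, Logarithmic Sobolev inequalities, Amer. J. Math., 97 (1975).

[10] B. Jiang, X. Meng, Z. Wen and X. Chen, An exact penalty approach for optimization with nonnegative orthogonality constraints, Math. Program., 198 (2023); arXiv:1907.12424.

[11] P. Klein, S. Plotkin and S. Rao, Excluded minors, network decomposition, and multicommodity flow, STOC, 1993.

[12] J. R. Lee, S. Oveis Gharan and L. Trevisan, Multiway spectral partitioning and higher-order Cheeger inequalities, J. ACM, 61 (2014); arXiv:1111.1055.

[13] Y. Li, A sharp higher-order Cheeger inequality, arXiv:2609.35369, 2026.

[14] A. Louis, P. Raghavendra, P. Tetali and S. Vempala, Many sparse cuts via higher eigenvalues, STOC, 2012.

[15] D. Luo, C. Ding, H. Huang and T. Li, Non-negative Laplacian embedding, ICDM, 2009.

[16] K. Makarychev, Y. Makarychev, L. Shan and A. Vijayaraghavan, Higher-order Cheeger inequality for partitioning with buffers, SODA, 2024.

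[17] L. Miclo, On eigenfunctions of Markov processes on trees, Probab. Theory Related Fields, 142 (2008).

[18] B. Osting, C. D. White and É. Oudet, Minimal Dirichlet energy partitions for graphs, SIAM J. Sci. Comput., 36 (2014).

[19] S. Oveis Gharan and L. Trevisan, Partitioning into expanders, SODA, 2014.

[20] Y. Qian, S. Pan and L. Xiao, Error bound and exact penalty method for optimization problems with nonnegative orthogonal constraint, IMA J. Numer. Anal., 44 (2024).

[21] P. Raghavendra and D. Steurer, Graph expansion and the unique games conjecture, STOC, 2010.

[22] P. Raghavendra, D. Steurer and M. Tulsiani, Reductions between expansion problems, CCC, 2012.

[23] T. Saranurak and D. Wang, Expander decomposition and pruning: faster, stronger, and simpler, SODA, 2019.

[24] J. Shi and J. Malik, Normalized cuts and image segmentation, IEEE Trans. Pattern Anal. Mach. Intell., 22 (2000).

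[25] S. X. Yu and J. Shi, Multiclass spectral clustering, ICCV, 2003.
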